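# Stochastic Factorisations and Sandwiched Simplices: an Elementary Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the two theorems of Mond, Smith and van Straten on the space of rank-size factorisations of a stochastic matrix. The first rests on a trace estimate, and the second on coordinatewise maxima and the convexity of the exponential function. No general position is assumed. We prove

**Theorem 0.1** *Let $M$ be a stochastic matrix of rank $r\ge 2$ which is small, in the sense that for some $\kappa<1+(r-1)^{-2}$,*
$$M_{ai}M_{bj}\le \kappa\, M_{aj}M_{bi}\qquad\text{for all }a,b,i,j. \tag{1}$$
*Then its rank-size stochastic factorisations form a space with the homotopy-type of the space of $(r-1)$-simplices inscribed in $S^{r-2}$. This holds both before and after dividing the two spaces by the symmetric group $S_r$.*

**Theorem 0.2** *Let $M$ be an $n\times m$ stochastic matrix of rank 3. Modulo $S_3$, the space of its rank-size stochastic factorisations either has the homotopy-type of a circle, or consists of $k$ contractible components with $0\le k\le n+m$. The value $k=n+m$ occurs for all $n,m\ge4$.*

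Key words: Stochastic matrices, non-negative rank, nested polygons, homotopy-type

## 1 Introduction

A matrix is *stochastic* if its rows are probability vectors. A *rank-size stochastic factorisation* of an $n\times m$ stochastic matrix $M$ of rank $r$ is an expression $M=UB$, with $U$ and $B$ stochastic of sizes $n\times r$ and $r\times m$. If $M$ records the conditional distribution of one random variable given another, such a factorisation accounts for their dependence by a hidden variable with $r$ states. The group $S_r$ acts by relabelling these states.

Section 2 recalls the translation into a problem about simplices. Theorem 0.1 is proved in Section 3. Theorem 0.2 is proved in Sections 4 and 5, which do not depend on Section 3.

### 1.1 Earlier work

Both theorems are due to Mond, Smith and van Straten ([13]), although the statements above go further in two respects.

First, in [13] a polytope is made small by shrinking it by an unspecified amount towards an interior point of a larger one. Every sufficiently shrunken polytope satisfies the explicit condition (1).

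Second, in [13] the bound $n+m$ is attained for $n=m$, and the case $n\ne m$ is left open (see also [8], §5). We settle it for all $n,m\ge4$. The restriction $n\ge4$ in the square case is necessary, and is implicit in [13], Theorem 4.9; see Remark 5.4.

The proofs in [13] use Morse theory for a non-smooth function. They call on the Lipschitz implicit function and fibration theorems, Whitney stratifications, and a classification of generic critical configurations.

The closest work to our Section 4 is that of Aggarwal, Booth, O'Rourke, Suri and Yap ([1]), who follow successive tangent chords round a pair of nested polygons. Our marked points are essentially the break points of their construction. Gillis ([9]) used piecewise convexity of the iterated chord map to show that suitably preprocessed matrices of rank 3 have finitely many factorisations. Kubjas, Robeva and Sturmfels ([12], §4) deduce from [13] a test for the existence of a sandwiched triangle, of which Proposition 4.5 is a version for each component.

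Several other devices are borrowed. Maxima and minima of periodic sequences are standard in Aubry–Mather theory ([2]), and homotopies made from lattice operations are standard for topological lattices (cf. [7]). The contraction estimate in Lemma 3.1 is a crude form of those of Birkhoff and Hopf ([3], [10]). The dual description of infinitesimal motions in Lemma 3.2 is that of Krone and Kubjas ([11], §3). The geometric model, the radial retraction, the dilation of the inner polytope, the use of duality and the two squares of Example 5.2 all come from [13].

### 1.2 Why is no classification of critical points needed?

For a small matrix, a critical configuration would give a positive operator with trace zero and one strongly dominant eigenvalue. This is impossible.

In rank 3 we record a triangle by the polar angles of its vertices. The coordinatewise maximum of two sandwiched triangles is again sandwiched, and this determines the homotopy-type. To count components, we observe that between marked points the sandwiching condition says that three convex functions of three variables are non-negative. Every solution of such a system lies on a ray of solutions, so every component reaches one of the at most $n+m$ marked points.

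Besides basic topology and calculus we use three general facts:

- Brouwer's fixed point theorem.
- Gordan's alternative: finitely many linear forms are simultaneously positive at some point, unless a non-trivial non-negative combination of them is zero.
- Compact semi-algebraic sets can be triangulated ([4], §9.2), and so are locally path-connected.

## 2 Factorisations and Sandwiched Simplices

The material of this section is known ([13], §2; see also [5]), and we include the short proofs.

Let $L$ be the column space of $M$, let $d=r-1$, and let $Q$ be the affine hyperplane of $L$ on which the coordinates sum to 1. Let $V$ be the intersection of $Q$ with the cone generated by the columns, and let $W=Q\cap\mathbb R^n_+$. Then $V\subseteq W$ are $d$-dimensional polytopes, $V$ has at most $m$ vertices, and $W$ has at most $n$ facets. For $K\subseteq Q$, write $C(K)$ for the cone over $K$.

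Simplices are always non-degenerate. Let $\tilde{\mathbf\Delta}_{V,W}$ be the space of $d$-simplices $\Delta$ with ordered vertices and $V\subseteq\Delta\subseteq W$. Let $\mathbf\Delta_{V,W}$ be its quotient by $S_r$.

**Proposition 2.1** *The space of rank-size stochastic factorisations of $M$ is $S_r$-equivariantly homeomorphic to $\tilde{\mathbf\Delta}_{V,W}$.*

**Proof** If $M=UB$, the columns of $U$ are a basis of $L$. Rescaled to lie in $Q$, they are the vertices of a simplex $\Delta$. The inequalities $U\ge0$ and $B\ge0$ give $\Delta\subseteq W$ and $V\subseteq\Delta$.

Conversely, let the columns of $\hat U$ be the vertices of a sandwiched simplex. Then $M=\hat U\hat B$ for a unique $\hat B\ge0$, which has rank $r$ and hence no zero row. Let $D$ be the diagonal matrix of row sums of $\hat B$. The only rescaling which makes the second factor stochastic is $U=\hat UD$, $B=D^{-1}\hat B$. Then $U\mathbf 1=UB\mathbf 1=M\mathbf 1=\mathbf 1$, so $U$ is stochastic too. The two constructions are continuous, equivariant and mutually inverse. □

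**Remark 2.2** Any $d$-polytopes $V\subseteq W$, with $m$ vertices $v_i$ and $n$ facet inequalities $\ell_a\ge0$ respectively, come from an $n\times m$ stochastic matrix of rank $d+1$. Indeed, scale the $\ell_a$ so that $\sum_i\ell_a(v_i)=1$, and put $M_{ai}=\ell_a(v_i)$. The injective linear map $(\ell_1,\dots,\ell_n)$ carries $C(V)$ to the cone generated by the columns, and $C(W)$ to $L\cap\mathbb R^n_+$. It therefore identifies the spaces of sandwiched simplices.

## 3 Topology of the space of factorisations of a small matrix

For $x,y\in L$, write $x\le y$ if $y-x\in C(W)$. By bilinearity, (1) gives $x_ay_b\le\kappa x_by_a$ for all $x,y\in C(V)$. Taking $y=\mathbf 1$ shows that non-zero vectors of $C(V)$ have positive coordinates. Thus $V\subset\operatorname{int}W$, and, taking $c=\min_b x_b/y_b$,
$$\text{for }x\in C(V),\ y\in V\text{ there is }c\ge0\text{ with }\ cy\le x\le\kappa cy. \tag{2}$$
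Call a pair $V\subset\operatorname{int}W$ *small* if it satisfies (2) with $\kappa<1+d^{-2}$. A small pair stays small when $V$ is shrunk or $W$ is enlarged.

**Lemma 3.1** *Let $V\subseteq\Delta\subseteq W$, with the pair $V,W$ small. If a non-zero linear map $T:L\to L$ sends $C(W)$ into $C(\Delta)$ and $C(\Delta)$ into $C(V)$, then $\operatorname{tr}T>0$.*

**Proof** Since $T$ is non-zero and preserves the order, it kills no interior point of $C(W)$. It therefore induces a continuous map $V\to V$. By Brouwer's theorem it has an eigenvector $e\in V$ with positive eigenvalue. Rescale $T$ so that $Te=e$, and give $L/\mathbb Re$ the norm
$$\|x\|=\min\{\beta-\alpha:\ \alpha e\le x\le\beta e\}.$$
If $\alpha e\le x\le\beta e$, then $y=T^2(x-\alpha e)$ lies in $C(V)$, and $y\le(\beta-\alpha)e$. By (2) we have $ce\le y\le\kappa ce$ for some $c\ge0$, and necessarily $c\le\beta-\alpha$. Hence $\|T^2x\|\le(\kappa-1)\|x\|$.

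The $d$ complex eigenvalues of $T$ on $L/\mathbb Re$ thus have modulus at most $\sqrt{\kappa-1}<1/d$. The remaining eigenvalue is 1. □

Take a point $P\in\operatorname{int}V$ as the origin of $Q$, so that dilations are centred at $P$. Let $\Omega\subset Q^{d+1}$ be the open set of ordered simplices $\Delta=(u_0,\dots,u_d)$ with $P$ in their interior. Write
$$W=\{w_a\le1\text{ for all }a\},\qquad \Delta=\{\varphi_i\le1\text{ for all }i\},$$
with affine functions vanishing at $P$. The $\varphi_i$ depend smoothly on $\Delta$. With $v_k$ running over the vertices of $V$, define
$$h(\Delta)=\min\{s>0:\ s^{-1}V\subseteq\Delta\subseteq sW\}=\max_{a,j,i,k}\{w_a(u_j),\ \varphi_i(v_k)\}.$$
The sublevel sets of $h$ are compact, and $\{h\le1\}=\tilde{\mathbf\Delta}_{V,W}$. We call one of the smooth functions $w_a(u_j)$, $\varphi_i(v_k)$ *active* at $\Delta$ if it attains the maximum there.

**Lemma 3.2** *If $h(\Delta)\ge1$, there is a tangent vector to $\Omega$ at $\Delta$ along which every active function has negative derivative.*

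**Proof** Let $s=h(\Delta)$. The pair $V'=s^{-1}V$, $W'=sW$ is small, and $V'\subseteq\Delta\subseteq W'$. Let $v_k'$ be the vertex of $V'$ corresponding to $v_k$. Extend $\ell_a=s-w_a$ and $\lambda_i=1-\varphi_i$ to linear forms on $L$. The active functions correspond to the incidences $\ell_a(u_j)=0$ and $\lambda_i(v'_k)=0$.

Given a linear map $A:L\to L$, move the cone $C(\Delta)$ by $e^{tA}$. Along this path, $s-w_a(u_j)$ and $s-\varphi_i(v_k)$ are smooth positive multiples of $\ell_a(e^{tA}u_j)$ and $\lambda_i(e^{-tA}v'_k)$. So it suffices to find $A$ with
$$\ell_a(Au_j)>0,\qquad -\lambda_i(Av'_k)>0$$
at all the incidences.

Let $u\otimes\ell$ denote the map $x\mapsto\ell(x)u$, so that $\ell(Au)=\operatorname{tr}(A\circ(u\otimes\ell))$. If there is no such $A$, Gordan's alternative gives a linear map
$$T=\sum\alpha_{aj}\,u_j\otimes\ell_a=\sum\beta_{ik}\,v'_k\otimes\lambda_i ,$$
where the sums run over the incidences and the coefficients are non-negative and not all zero.

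All the $\ell_a$ and $\lambda_i$ are positive at $P$, so $T\neq0$. By the first expression, $T$ sends $C(W')$ into $C(\Delta)$ and has trace $\sum\alpha_{aj}\ell_a(u_j)=0$. By the second, it sends $C(\Delta)$ into $C(V')$. This contradicts 3.1. □

**Proof of Theorem 0.1** At each point of $\{h\ge1\}$, choose a vector along which the active functions have derivative less than $-1$. As a constant field it has the same property nearby, since inactive functions stay inactive. On $\{h<1\}$ take the zero field. Patch these fields by a partition of unity and average over $S_r$. Along the trajectories of the resulting smooth field, the right derivative of $h$ is less than $-1$ wherever $h\ge1$.

Since sublevel sets are compact, the trajectory from any $\Delta$ reaches $\{h\le1\}$ at a first time $\tau(\Delta)\geq 0$. It lies in the open set $\{h<1\}$ immediately afterwards, so $\tau$ is continuous. Flowing up to time $\tau$ is an equivariant deformation-retraction of $\Omega$ onto $\tilde{\mathbf\Delta}_{V,W}$.

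On the other hand, translation deformation-retracts $\Omega$ equivariantly onto the simplices with centroid $P$. Such a simplex is specified by its circumradius, in $(0,\infty)$, together with the positively homothetic simplex inscribed in the unit sphere $S^{d-1}$. The theorem now follows from 2.1. □

**Remark 3.3** The ordered simplices with centroid $P$ are the images of a fixed regular simplex under $GL(d)$. Polar decomposition retracts them equivariantly onto its images under $O(d)$ (cf. [6], Theorem 2.5). So we also recover the description $\mathbf\Delta_{V,W}\simeq O(d)/S_{d+1}$ given in [13].

## 4 Stochastic matrices of rank 3

Let $V\subseteq W$ be any convex polygons, with $p$ and $q$ edges; their boundaries may meet. Place the origin in the interior of $V$. Moving the vertices of a sandwiched triangle radially out to $\partial W$ enlarges it. Thus $\mathbf\Delta_{V,W}$ deformation-retracts onto the compact space $\mathcal T$ of triangles which contain $V$ and have their vertices on $\partial W$.

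Let $u(\theta)$ be the point of $\partial W$ with polar angle $2\pi\theta$. Call an interval $[\alpha,\beta]$ *good* if
$$0\le\beta-\alpha<\tfrac12\quad\text{and}\quad V\subseteq\operatorname{conv}u([\beta,\alpha+1]).$$
For $\alpha<\beta$, the second condition says that $V$ lies (weakly) to the left of the chord from $u(\alpha)$ to $u(\beta)$. Evidently
$$\text{a subinterval of a good interval is good.}\tag{3}$$

Let $\tilde{\mathcal T}$ be the set of sequences $x=(x_i)_{i\in\mathbb Z}$ with $x_{i+3}=x_i+1$ and every $[x_i,x_{i+1}]$ good. We regard it as a subset of $\mathbb R^3$, ordered coordinatewise. Each such sequence is strictly increasing, since three consecutive steps sum to 1 and each is less than $\frac12$.

Sending $x$ to the triangle with vertices $u(x_i)$ is a covering map $\tilde{\mathcal T}\to\mathcal T$. It is the quotient by the infinite cyclic group generated by the shift $(\sigma x)_i=x_{i+1}$. Both spaces are locally homeomorphic to a compact semi-algebraic subset of $(\partial W)^3$, so their components are open, closed and path-connected.

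**Lemma 4.1** *$\tilde{\mathcal T}$ is closed under coordinatewise maximum $\vee$ and minimum $\wedge$.*

**Proof** Each of the intervals $[x_i\vee y_i,\,x_{i+1}\vee y_{i+1}]$ and $[x_i\wedge y_i,\,x_{i+1}\wedge y_{i+1}]$ is contained in $[x_i,x_{i+1}]$ or in $[y_i,y_{i+1}]$. Apply (3). □

**Lemma 4.2** *If $x,y\in\tilde{\mathcal T}$ and $x_0=y_0$, then $x$ and $y$ lie in the same component. In particular, triangles of $\mathcal T$ with a common vertex lie in the same component.*

**Proof** By comparing both with $x\vee y$, we may assume $x\le y$. Note that $y_1<x_0+\frac12<x_2$. Increase $x_1$ to $y_1$, and then $x_2$ to $y_2$. Each interval which occurs is contained in an interval of $x$ or of $y$, and so is good. □

**Proposition 4.3** *Either $\mathcal T$ is homotopy-equivalent to a circle, or every component of $\tilde{\mathcal T}$ maps homeomorphically onto a component of $\mathcal T$, has a least and a greatest element, and is contractible.*

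**Proof** Put $\mu(x)=x_0+x_1+x_2$, so that $\mu(\sigma x)=\mu(x)+1$.

*Case 1: no component is preserved by a positive power of $\sigma$.* Then each component $Z$ maps homeomorphically onto a component of $\mathcal T$, and so is compact. If $y_t$ is a path in $Z$ from $x$ to $y$, then $x\vee y_t$ is a path from $x$ to $x\vee y$. Thus $Z$ is closed under $\vee$, and likewise under $\wedge$. Points of $Z$ which minimise and maximise $\mu$ are therefore its least and greatest elements. If $\gamma$ is a path from the first to the second, then $(x,t)\mapsto x\vee\gamma(t)$ contracts $Z$.

*Case 2: some $x$ is joined by a path to $\sigma^kx$, with $k\ge1$.* The translates of this path under powers of $\sigma^k$ form a path $\gamma:\mathbb R\to\tilde{\mathcal T}$ whose coordinates tend to $\pm\infty$ with $t$. For any $y$, the path $y\vee\gamma(t)$ joins $y$ to a point of $\gamma$. So $\tilde{\mathcal T}$ is connected, and we may take $k=1$ and $\gamma(t+1)=\sigma\gamma(t)$. Now $\mu$ and $\gamma$ induce maps
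$$\bar\mu:\mathcal T\to\mathbb R/\mathbb Z,\qquad\bar\gamma:\mathbb R/\mathbb Z\to\mathcal T,$$
and $\bar\mu\bar\gamma$ has degree 1.

For $i=0,1,2$, the quantities $y_i-\mu(y)/3$ and $\gamma_i(t)-t/3$ are bounded. So for large $K$ the homotopy
$$y\mapsto y\vee\gamma(\mu(y)+s),\qquad -K\le s\le K,$$
runs from the identity to $y\mapsto\gamma(\mu(y)+K)$. It commutes with $\sigma$. Hence $\bar\gamma\bar\mu$ is also homotopic to the identity. □

We now count the components. Orient both boundaries anticlockwise. *Mark* the vertices of $W$, and for each edge of $V$ mark the point at which its directed line enters $W$. There are at most $p+q$ marked points, all on $\partial W$.

**Lemma 4.4** *Let $I$ be an open arc between consecutive marked points, lying in an edge $E$ of $W$ which misses $V$. There is a vertex $c$ of $V$, the* pivot *of $I$, such that for every $u\in I$ the polygon $V$ lies to the left of the line from $u$ to $c$.*

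**Proof** Rotate a ray from $u$ anticlockwise, starting in the direction of $E$, until it first meets $V$. Then $V$ is on its left. If it met $V$ in an edge, $u$ would be marked. So it meets $V$ in a single vertex. This vertex is locally constant as a function of $u$, and hence constant on $I$. □

Thus a chord from $u\in I$ through the interior of $W$ has $V$ on its left exactly when it has $c$ on its left. If it also touches $V$, it passes through $c$.

We need coordinates for triangles whose vertices $u_0,u_1,u_2$, in anticlockwise order, are interior to three distinct edges $E_0,E_1,E_2$ of $W$. Let $\ell_j\ge0$ be the affine inequality for $W$ belonging to $E_j$, with indices modulo 3. The matrix $(\ell_i(u_j))$ has zero diagonal and positive entries elsewhere, so its determinant is positive. We may therefore use $(\ell_0:\ell_1:\ell_2)$ as homogeneous coordinates, and write
$$u_0=(0:1:e^{t_0}),\qquad u_1=(e^{t_1}:0:1),\qquad u_2=(1:e^{t_2}:0).$$
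Here $t_j$ identifies the interior of $E_j$ with an open interval. A point $c\in W$ lies to the left of the side from $u_j$ to $u_{j+1}$ exactly when
$$g_j(t;c):=\ell_j(c)\,e^{-t_{j+1}}+\ell_{j+1}(c)\,e^{t_j}-\ell_{j+2}(c)\ \ge\ 0. \tag{4}$$
Indeed, this affine function of $c$ vanishes at $u_j$ and $u_{j+1}$ and is positive at $u_{j+2}$. Since the $\ell_i(c)$ are non-negative, *$g_j$ is a convex function of $t$.*

**Proposition 4.5** *Every component of $\mathcal T$ contains a triangle with a marked vertex.*

**Proof** Take a triangle of $\mathcal T$ with no marked vertex. If two of its vertices lie on one edge of $W$, slide one away from the other to the end of that edge. The triangle only grows, and acquires a marked vertex.

Otherwise its vertices $u_j$ are interior to distinct edges $E_j$, and $V\cap E_j\subseteq\{u_j\}$. If $u_j$ belonged to $V$, it would be a vertex of $V$, and the edge leaving it would mark it. So $E_j$ misses $V$. Let $I_j$ be the arc between consecutive marked points which contains $u_j$, and let $c_j$ be its pivot. A triangle with a vertex in each $I_j$ contains $V$ exactly when the three functions $g_j(t)=g_j(t;c_j)$ are non-negative.

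Let $t$ be the coordinates of our triangle. Choose $\xi\ne0$ in $\mathbb R^3$ on which $d_tg_0$ and $d_tg_1$ vanish, and choose its sign so that $d_tg_2(\xi)\ge0$. By convexity,
$$g_j(t+s\xi)\ge g_j(t)+s\,d_tg_j(\xi)\ge0\qquad\text{for all }s\ge0 .$$
Along this ray each vertex moves monotonically, and at least one does move. So some vertex reaches an end of its arc $I_j$, either at a first finite $s$ or in the limit $s\to\infty$. Until then the triangle contains $V$, and hence so does the limiting triangle. □

Say that a component *uses* a point of $\partial W$ if one of its triangles has a vertex there. By 4.5 each component uses a marked point, and by 4.2 no two components use the same point. Together with 4.3, this gives

**Theorem 4.6** *$\mathbf\Delta_{V,W}$ either is homotopy-equivalent to a circle or has at most $p+q$ components, each of them contractible.* □

For the polygons of an $n\times m$ matrix we have $p\le m$ and $q\le n$. In view of 2.1, only the last sentence of Theorem 0.2 remains to be proved.

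## 5 Construction of Maximal Configurations

As in [13], the configuration $V\subseteq W$ is *maximal* if $\mathcal T$ has $p+q$ components. We check one example and then add edges one at a time.

To separate components we use *barriers*. A barrier is a triangle with vertices on $\partial W$, each side of which has a point of $V$ strictly on its outer side.

**Lemma 5.1** *No triangle of $\mathcal T$ shares a vertex with a barrier.*

**Proof** Write the vertices of the barrier as $u(z_i)$, with $z_i$ increasing and $z_{i+3}=z_i+1$. No interval $[z_i,z_{i+1}]$ is good. So for $x\in\tilde{\mathcal T}$, (3) shows that $x_i\le z_i$ implies $x_{i+1}<z_{i+1}$. Thus $x_0=z_0$ would give $x_3<z_3$, which is absurd. □

**Example 5.2** Let $W=[-1,1]^2$ and $V=[-s,s]^2$, with $s=\sqrt2-1$, so that $s^2+2s=1$. Consider the triangles with vertices
$$(-1,-1),\ (1,-s^2),\ (-s^2,1)\qquad\text{and}\qquad(-1,-s),\ (1,-s),\ (0,1).$$
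Their sides support $V$. Rotating them through right angles gives eight triangles of $\mathcal T$, whose vertices occupy the positions $0,\pm s^2,\pm s,\pm1$ along the edges of $W$.

The triangle with vertices $(-\frac34,-1)$, $(1,-\frac19)$, $(-\frac14,1)$ is a barrier, because its sides pass through the interior points $\frac{39}{95}(1,-1)$, $\frac7{17}(1,1)$ and $\frac25(-1,1)$ of $V$. By 5.1 and the symmetries of the square, no vertex of a triangle of $\mathcal T$ can cross the positions $\pm\frac19,\pm\frac14,\pm\frac34$ on any edge. Since
$$0<\tfrac19<s^2<\tfrac14<s<\tfrac34<1,$$
the eight triangles lie in different components. The configuration is therefore maximal.

**Proposition 5.3** *If there is a maximal configuration with $(p,q)$ edges, then there are maximal configurations with $(p+1,q)$ and with $(p,q+1)$ edges.*

**Proof** Polarity about the origin reverses inclusions and preserves the number of edges of a polygon. It gives a homeomorphism $\mathbf\Delta_{V,W}\cong\mathbf\Delta_{W^\circ,V^\circ}$, so it is enough to treat $(p+1,q)$. We shall split one component by adding a vertex to $V$.

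*Step 1: We make room.* The compact spaces of triangles for $(1-\varepsilon)V\subset W$ decrease to $\mathcal T$ as $\varepsilon\to0$. So for small $\varepsilon$ the $p+q$ components of $\mathcal T$ lie in distinct components of the larger space, and by 4.6 there are no others. Replacing $V$ by $(1-\varepsilon)V$, we may assume that every component contains a triangle with $V$ in its interior. In particular $V\subset\operatorname{int}W$.

*Step 2: We choose the new vertex.* Since there are $p+q$ components, each uses exactly one marked point. Choose a component whose marked point is not a vertex of $W$. Let $Z$ be a component of $\tilde{\mathcal T}$ above it, with least element $x$ and greatest element $y$. By Step 1, $Z$ has interior points in $\mathbb R^3$, so $x_j<y_j$ for all $j$.

The interval $[x_j,y_j]$ is the range of the $0$-th coordinate on the component $\sigma^jZ$. These components are distinct, so by 4.2 the intervals are disjoint, and $y_j<x_{j+1}$. Number the three arcs $J_j=u([x_j,y_j])$ so that the marked point lies in $J_0$. Our component uses no vertex of $W$, so each arc is interior to an edge of $W$. For the same reason the three edges are distinct, by the sliding argument in 4.5.

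Every side of the triangle $x$ touches $V$, for otherwise its initial vertex could be moved backwards. Similarly every side of $y$ touches $V$. For $j=1,2$ the arc $J_j$ contains no marked point, so the sides of $x$ and $y$ which start in $J_j$ pass through a common pivot $c_j$.

The two sides which start in $J_0$ cross at a point $c_0\in\operatorname{int}W$, since $x_0<y_0<x_1<y_1$. Put
$$V'=\operatorname{conv}(V\cup\{c_0\}),$$
and let $\mathcal T'\subseteq\mathcal T$ be the corresponding space of triangles. It contains the triangles $x$ and $y$.

*Step 3: The other components survive.* Let $a$ and $b$ be points of $V$ on the chords $[u(x_0),u(x_1)]$ and $[u(y_0),u(y_1)]$ respectively. The polygon $V$ is to the left of both chords, whereas $u(y_0)$ is strictly to the right of the first and $u(x_1)$ is strictly to the right of the second. Hence
$$c_0\in[a,u(x_1)]\cap[u(y_0),b].$$

Suppose that $c_0$ lies in the open half-plane $H$ beyond a side of a triangle from another component. As $H$ misses $a$ and $b$, it contains $u(x_1)$ and $u(y_0)$. The ends of the arc $H\cap\partial W$ are vertices of that triangle, so by 4.2 they are not in $J_0$. Thus $H$ contains all of $J_0$, including $u(x_0)$. But then $H$ contains $a$, a contradiction. So all the other components lie in $\mathcal T'$.

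*Step 4: The chosen component splits.* In the coordinates of (4), each function $g_j(\,\cdot\,;c_j)$ vanishes at both $x$ and $y$. The $c_j$ are interior to $W$, and $x$ and $y$ differ in every coordinate. By strict convexity of the exponential, all three functions are negative at the midpoint of $x$ and $y$ in these coordinates.

This midpoint is therefore a barrier for $V'$ with a vertex in $J_0$. Any path in $\mathcal T$ between the triangles $x$ and $y$ lifts to $Z$, and so uses every point of $J_0$. By 5.1 it cannot lie in $\mathcal T'$.

Thus $\mathcal T'$ has at least $p+q+1$ components, while $V'$ has at most $p+1$ edges. By 4.6, equality holds in both. □

By 5.2 and 5.3, maximal configurations exist for all $p,q\ge4$. Taking $p=m$ and $q=n$, Remark 2.2 provides the required matrices, and the proof of Theorem 0.2 is complete.

**Remark 5.4** If $W$ is a triangle, it is itself a member of $\mathcal T$, so one component uses all three of its vertices. There are then at most $p+1$ components. By polarity there are at most $q+1$ if $V$ is a triangle. So the bound $n+m$ is attained precisely when $n,m\ge4$.
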